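# THE FEM WITH A NONNEGATIVE POTENTIAL IS NOT UNIFORMLY BOUNDED IN DIMENSION THREE. CONSEQUENCES FOR STATE CONSTRAINED CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** The solution of the Dirichlet problem for $Ay+cy=f_0$ satisfies an $L^\infty$ bound independent of the potential $c\ge0$. We ask whether linear finite elements with exact integration inherit this bound, for Lipschitz leading coefficients and regular quasi-uniform meshes of a convex polygon or polyhedron. In dimension two they do. In dimension three they do not, on any family of meshes: up to a logarithmic factor, the best constant is $\kappa^{1/6}$, where $\kappa=h^{2-3/r}\|c\|_{L^r}$ and $2\le\kappa\le h^{-3}$. We then show that $3/2$ is the critical integrability exponent for the Lipschitz modulus of a monotone nonlinearity. If the modulus is in $L^{3/2}$, solutions in $W^{1,p}$, $p>3$, are approximated uniformly. For every $r<3/2$ we construct a potential in $L^r$ such that the states are still in some $W^{1,p}$, $p>3$, but the discrete solutions of a strictly convex state constrained problem with a Slater point converge to the wrong control along a subsequence of the meshes.

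2020 *Mathematics Subject Classification.* 65N30, 65N12, 35J61, 49M25.

*Key words and phrases.* Finite element method, maximum norm, nonnegative potentials, semilinear equations, state constraints, lower bounds.

## 1. Introduction

The aim of this paper is to find how rough a monotone zero order term can be before the finite element method ceases to converge uniformly. E. Casas and M. Mateos [2] proved uniform convergence for semilinear equations with solutions in $W^{1,p}(\Omega)$, $p>N$, and deduced the convergence of discretized control problems with pointwise state constraints. They take the local Lipschitz modulus $\phi_M$ of the nonlinearity in $L^2(\Omega)$. For $N=3$ they add two hypotheses: (H1), that $\phi_M\in L^r(\Omega)$ with $r>2$, and (H2), that the triangulations are of nonnegative type.

The continuous equation suggests that $\phi_M\in L^1(\Omega)$ might be enough, because a monotone term can be discarded in G. Stampacchia's $L^\infty$ estimate [15]. We show that this is false for the Galerkin equations in dimension three. Let $y_h$ approximate the solution of $Ay+cy=1$ with zero boundary values. On regular quasi-uniform meshes of a convex polyhedron, for $1\le r\le\infty$, small $h$ and $2\le\kappa\le h^{-3}$, we prove that

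$$\frac{\kappa^{1/6}}{C\log\kappa}\le\sup\left\{\|y_h\|_{L^\infty(\Omega)}:\ c\ge0,\ h^{2-3/r}\|c\|_{L^r(\Omega)}\le\kappa\right\}\le C\kappa^{1/6}.$$

Thus $y_h$ can be of size $h^{-1/2}/|\log h|$, although the exact solution is bounded independently of $c$. The lower bound holds on every such family of meshes, so no angle condition prevents it. In dimension two the supremum is bounded.

The mechanism is the following. A large potential concentrated near a plane section of a tetrahedron forces $y_h$ almost to vanish on that section, and so it fixes the ratios of the four nodal values. A chain of $n$ such elements has essentially one degree of freedom. The load acts on the whole chain, and the ratios can be chosen so that a fixed part of the resulting energy is stored at one end. This produces a value of order $\sqrt n/\log n$.

For solutions in $W^{1,p}(\Omega)$, $p>3$, and Lipschitz leading coefficients, the upper bound allows us to drop (H2) and to replace (H1) by $\phi_M\in L^{3/2}(\Omega)$. The lower bound shows that no smaller exponent works, even under (H2). For each $r<3/2$ we build one potential in $L^r(\Omega)$, depending on the family of meshes, for which the state constraint eliminates every nonzero control in the limit along a subsequence of the meshes.

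We do not determine the exact power of the logarithm. Neumann conditions and discontinuous leading coefficients, which also appear in [2], are not treated.

Section 2 contains the upper bound, the lower bound, the plane case and the critical exponent for semilinear equations, in this order. Section 3 deals with the control problem.

## 2. Uniform estimates for the discrete state equation

It is classical that a zero order term destroys the discrete maximum principle when $h^2c$ is large; see P.G. Ciarlet and P.A. Raviart [4], the survey [1], and A. Drăgănescu and L.R. Scott [6] for recent sufficient conditions. For large constant or smooth positive coefficients the method nevertheless remains stable, up to logarithms; see A.H. Schatz and L.B. Wahlbin [14] and D. Leykekhman and B. Vexler [11]. For equations without a zero order term, see the gradient estimates of [8] for the Laplacian on convex polyhedra, and the Hölder estimates of [5] for measurable coefficients on nonobtuse meshes.

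The closest result to ours is due to B. Vexler [16]. He allows monotone nonlinearities that are not Lipschitz, but are bounded in $x$ and equicontinuous. He obtains $\|y_h\|_{L^\infty}\le2\|y\|_{L^\infty}$ for $h$ below a threshold depending on the nonlinearity. Theorem 2 shows that in dimension three this dependence cannot be removed, even for linear equations. A related negative result is P. Oswald's [13], on the $L^\infty$ norm of the $L^2$ projection. There the meshes degenerate, whereas here they are regular. We know of no earlier example in which a nonnegative potential makes the discrete solutions unbounded on quasi-uniform meshes.

Let $\Omega\subset\mathbb R^N$ be a bounded convex polygon or polyhedron with boundary $\Gamma$. We take $N=3$ except in §2.3. Let $Ay=-\operatorname{div}(\mathcal A\nabla y)$, where the matrix $\mathcal A$ is Lipschitz in $\bar\Omega$ and $\mathcal A\xi\cdot\xi\ge m|\xi|^2$ with $m>0$.

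We fix a family $\{\mathcal T_h\}$ of conforming triangulations of $\bar\Omega$ by closed simplices, with $h$ accumulating at $0$. Every element has diameter at most $h$ and contains a ball of radius $\sigma h$, with $\sigma>0$ fixed. The space $V_h$ consists of the continuous piecewise affine functions vanishing on $\Gamma$, extended by zero, and $\Pi_h$ is the Lagrange interpolation operator. We write $\|\cdot\|_q$ for the norm of $L^q(\Omega)$, and $N<p<\infty$ throughout. Unless otherwise stated, $C$ depends only on $\Omega$, $\mathcal A$, $\sigma$ and $p$.

A *potential* is a function $c\in L^1(\Omega)$ with $c\ge0$. Set

$$a(y,v)=\int_\Omega\mathcal A\nabla y\cdot\nabla v\,dx,\qquad a_c(y,v)=a(y,v)+\int_\Omega cyv\,dx.$$

For $f_0\in W^{-1,p}(\Omega)$, let $y(c,f_0)\in H_0^1(\Omega)\cap L^\infty(\Omega)$ be the solution of $Ay+cy=f_0$. It obeys the comparison principle, and $\|y(c,f_0)\|_\infty\le C\|f_0\|_{W^{-1,p}}$; see [15]. Its approximation $y_h(c,f_0)\in V_h$ is defined by

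$$a_c(y_h,v)=\langle f_0,v\rangle\quad\forall v\in V_h.\tag{1}$$

We use the standard interpolation and inverse estimates [3]. In particular, for $N=3$,

$$\|v\|_{L^\infty(T)}\le Ch^{-1/2}\|v\|_{L^6(T)},\qquad\|v\|_\infty\le Ch^{-1/2}\|\nabla v\|_2\qquad\forall v\in V_h.\tag{2}$$

If $c$ is bounded and $u\in L^2(\Omega)$, then by [7] and [2, Theorem 1]

$$\|y(c,u)\|_{H^2(\Omega)}+h^{-1/2}\|y(c,u)-y_h(c,u)\|_\infty\le C_c\|u\|_2,\tag{3}$$

where $C_c$ also depends on $\|c\|_\infty$.

### 2.1. The upper bound

Fix a potential $c\in L^r(\Omega)$, $1\le r\le\infty$, and put

$$\kappa=h^{2-3/r}\|c\|_r,\qquad\kappa_T=h^{2-3/r}\|c\|_{L^r(T)}.$$

We will test (1) with the solution multiplied by a regularized fundamental solution. This device is known for elliptic systems [9], and weighted norms have long been used for finite elements [12]. Here the weight must be modified so that it is constant on the elements where $c$ is too large. The first lemma tells us which elements these are.

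**Lemma 1.** *Let $y$ and $g$ be affine on $T\in\mathcal T_h$, with $g_T=\min_Tg>0$ and $\operatorname{osc}_Tg\le\varepsilon g_T$. Then $v=\Pi_h(gy)$ satisfies*

$$|\nabla(v-gy)|\le C\varepsilon g_T|\nabla y|\ \text{ in }T,\qquad\int_Tcyv\,dx\ge-C\varepsilon^{3-1/r}\kappa_T\,g_T\int_T|\nabla y|^2dx.$$

*Proof.* The first inequality follows from $|D^2(gy)|\le2|\nabla g||\nabla y|$ and $h|\nabla g|\le C\varepsilon g_T$.

If $y$ does not change sign in $T$, then $yv\ge0$. Otherwise $|y|\le M:=h|\nabla y|$ in $T$. The inequality $|v-g_Ty|\le\varepsilon g_TM$ holds at the vertices, hence in $T$, and so

$$yv\ge g_T(y^2-\varepsilon M|y|).$$

The right hand side is at least $-g_T\varepsilon^2M^2$, and it is negative only where $|y|<\varepsilon M$. This set is a slab of volume at most $C\varepsilon h^3$. By Hölder's inequality, the integral of $c$ over it is at most $C\varepsilon^{1-1/r}h\kappa_T$. Finally, $hM^2\le C\int_T|\nabla y|^2dx$. □

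Let $0<\theta\le1/4$, and define

$$R=\theta^{-1}(1+\kappa)^{1/3}h,\qquad R_j=2^jR,\qquad d(x)=\max\{R,|x|\},\qquad d_T=\min_Td.$$

Let $B_j$ be the ball of radius $R_j$ centered at $0$, and let $D_0=B_0$ and $D_j=B_j\setminus B_{j-1}$. Set $G(x)=\gamma(|x|)$, where

$$\gamma(s)=\frac{3R^2-s^2}{2R^3}\ \ (s\le R),\qquad\gamma(s)=\frac1s\ \ (s\ge R).$$

Then $G\in W^{2,\infty}(\mathbb R^3)$ and

$$\frac1d\le G\le\frac3{2d},\qquad|\nabla G|\le\frac1{d^2},\qquad|D^2G|\le\frac C{d^3},\qquad-\Delta G=\frac3{R^3}\chi_{B_0}.$$

We call an element $T$ *stiff* if $\kappa_T>\theta(d_T/h)^{3-1/r}$.

**Lemma 2.** *If $\theta$ is smaller than an absolute constant, there is a continuous piecewise affine function $g$ on $\bar\Omega$ that is constant on every stiff element and satisfies*

$$\frac1{4d_T}\le g\le\frac3{2d_T}\ \text{ in }T,\qquad\operatorname{osc}_Tg\le\frac h{d_T^2}\qquad\forall T\in\mathcal T_h,\tag{4}$$

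$$\|\nabla(g-G)\|_{L^3(D_j\cap\Omega)}\le C\theta^{1/3}2^{-j}R_j^{-1}\qquad\forall j\ge0.\tag{5}$$

*Proof.* For $s\ge R$, let $\nu(s)$ be the number of stiff elements with $d_T\ge s$. Note that $\kappa\le(\theta R/h)^3$. If $r=\infty$, there are no stiff elements. If $r<\infty$, then $\sum_T\kappa_T^r=\kappa^r$, and hence

$$\frac{h\nu(s)}s\le\Big(\frac{\kappa h^3}{\theta s^3}\Big)^r\le\theta\frac{R^3}{s^3}.$$

Let $E$ be the union of the intervals $\{|x|:x\in T\}$ over the stiff elements, and let $E'$ be its closed $h$-neighborhood. Write $\bar s=\max\{R,s\}$. Each stiff element contributes to $E'$ an interval of length at most $3h$. This interval can meet $[s,\infty)$ only if $d_T\ge\max\{R,\bar s/2\}$. Therefore

$$|E'\cap[s,\infty)|\le12\,\theta R^3\bar s^{-2}\qquad\forall s\ge0.\tag{6}$$

Define

$$\tilde\gamma(s)=\int_{(s,\infty)\setminus E}|\gamma'(t)|\,dt,\qquad g=\Pi_h\big(\tilde\gamma(|\cdot|)\big).$$

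This function is constant on every stiff element. By (6), $0\le\gamma(s)-\tilde\gamma(s)\le12\theta/\bar s$, so $\gamma/2\le\tilde\gamma\le\gamma$ when $\theta\le1/24$. Together with $|\tilde\gamma'(s)|\le\bar s^{-2}$ and $d\le2d_T$ in $T$, this gives (4).

If $\{|x|:x\in T\}$ does not meet $E$, then $g-\Pi_hG$ is constant in $T$. Thus $|\nabla(g-G)|\le Chd^{-3}$ there. On the remaining elements $|\nabla(g-G)|\le Cd^{-2}$ and $|x|\in E'$. By (6), these elements occupy a volume at most $C\theta8^{-j}R_j^3$ of $D_j$. Since $h\le\theta R$, we obtain (5). □

**Theorem 1.** *Let $N=3$, $p>3$ and $1\le r\le\infty$. For every potential $c\in L^r(\Omega)$ and every $f_0\in W^{-1,p}(\Omega)$,*

$$\|y_h(c,f_0)\|_\infty\le C\min\left\{\big(1+h^{2-3/r}\|c\|_r\big)^{1/6},\ h^{-1/2}\right\}\|f_0\|_{W^{-1,p}(\Omega)},$$

*with $C$ independent of $h$, $c$ and $r$.*

*Proof.* Assume $\|f_0\|_{W^{-1,p}}=1$ and write $y=y_h(c,f_0)$. Testing with $y$ gives $\|\nabla y\|_2\le C$, so (2) yields $\|y\|_\infty\le Ch^{-1/2}$.

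Fix a point of $\Omega$. After an affine change of variables, which alters all the data by bounded factors, we may assume that this point is $0$ and that the symmetric part of $\mathcal A(0)$ is the identity. It suffices to prove $|y(0)|\le C(R/h)^{1/2}$ for a fixed $\theta$. This is already known if $R\ge\operatorname{diam}\Omega$. Otherwise, let $J$ be the first index with $R_J\ge\operatorname{diam}\Omega$, and put

$$Q^2=\frac1{R^3}\int_{B_0}y^2dx+\int_\Omega\frac{|\nabla y|^2}d\,dx.$$

Let $\bar y_j$ be the mean of $y$ over $B_j$. Since $\|\nabla y\|_{L^2(B_j)}\le R_j^{1/2}Q$, the Sobolev–Poincaré inequality gives

$$\|y-\bar y_j\|_{L^6(B_j)}\le CR_j^{1/2}Q,\qquad|\bar y_j-\bar y_{j-1}|\le CQ.$$

Moreover, $|\bar y_0|\le CQ$ and $|\bar y_J|\le C\|\nabla y\|_2\le CQ$. Hence

$$\|y\|_{L^6(B_j)}\le C\big(1+\min\{j,J-j\}\big)R_j^{1/2}Q,\qquad0\le j\le J.\tag{7}$$

We test (1) with $v=\Pi_h(gy)$. By (4), Lemma 1 applies with $\varepsilon=4h/d_T\le4\theta$. Thus

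$$\nabla v=g\nabla y+y\nabla G+y\nabla(g-G)+\xi,\qquad|\xi|\le C\theta|\nabla y|/d.$$

We examine the contribution of each term to $a(y,v)$. The first contributes at least $\frac m4\int_\Omega|\nabla y|^2d^{-1}dx$. For the second, integration by parts removes the antisymmetric part of $\mathcal A(0)$ and gives

$$\int_\Omega y\,\mathcal A(0)\nabla y\cdot\nabla G\,dx=\frac12\int_\Omega\nabla(y^2)\cdot\nabla G\,dx=\frac3{2R^3}\int_{B_0}y^2dx.$$

By Hardy's inequality, the error made in replacing $\mathcal A$ by $\mathcal A(0)$ is at most

$$C\int_\Omega\frac{|y||\nabla y|}{|x|}\,dx\le C\|\nabla y\|_2^2\le C.$$

By (5), (7) and Hölder's inequality with exponents $3$, $6$ and $2$, the contribution of the third term is bounded in absolute value by

$$C\theta^{1/3}\sum_j2^{-j}(1+j)Q^2\le C\theta^{1/3}Q^2.$$

That of the fourth is bounded by $C\theta Q^2$.

On a stiff element $v=gy$, so $cyv\ge0$. On any other element, Lemma 1 gives $\int_Tcyv\,dx\ge-C\theta\int_T|\nabla y|^2d^{-1}dx$. Altogether,

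$$a_c(y,v)\ge(C^{-1}-C\theta^{1/3})Q^2-C.$$

For the right hand side of (1) we use $|\nabla v|\le C(|\nabla y|/d+|y|/d^2)$, Hölder's inequality and (7):

$$\langle f_0,v\rangle\le C\sum_{j=0}^J\|\nabla v\|_{L^{p'}(D_j)}\le CQ\sum_{j=0}^JR_j^{1-3/p}(1+J-j)\le CQ.$$

Fixing $\theta$ small, we get $Q\le C$. Now (2) and (7) with $j=0$ give $|y(0)|\le C(R/h)^{1/2}$. □

**Remark 1.** If the term $\int_\Omega cyv\,dx$ is lumped, it is nonnegative for $v=\Pi_h(gy)$, and the proof works with $\kappa=0$. The growth established below is therefore an effect of exact integration.

### 2.2. The lower bound

A *chain* of length $n\ge2$ is a sequence of distinct elements $T_1,\dots,T_n$ with the following properties: they have no vertex on $\Gamma$, they all meet one straight line, and $T_i\cap T_j\ne\emptyset$ if and only if $|i-j|\le1$. We denote their union by $U$ and the set of their vertices by $S$. Then $\operatorname{diam}U\le nh$. Comparing volumes, we see that

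$$\text{a ball of radius }s\text{ meets at most }C(1+s/h)\text{ elements of the chain.}\tag{8}$$

Every segment of length $nh$ at distance greater than $h$ from $\Gamma$ gives a chain whose first element contains its initial point. Indeed, among the elements meeting the segment, take a shortest sequence that joins its two ends and in which consecutive elements intersect. This sequence has at least $n$ terms, and we keep the first $n$.

Fix a chain and a background potential $c_0$ with $c_0\le h^{-2}$. Put $z_h=y_h(c_0,1)$, and assume that for some $\beta>0$

$$\beta\le z_h\le4\beta\quad\text{in }U.\tag{9}$$

Let $y^0\in V_h$ vanish on $S$ and satisfy $a_{c_0}(y^0,v)=\int_\Omega v\,dx$ for all $v\in V_h$ vanishing on $S$. There are numbers $\mu_x$, $x\in S$, such that

$$\int_\Omega v\,dx-a_{c_0}(y^0,v)=\sum_{x\in S}\mu_xv(x)=:\mu(v)\qquad\forall v\in V_h.\tag{10}$$

**Lemma 3.** *Under assumption (9), $\displaystyle\sum_{x\in S}|\mu_x|\ge\frac{\beta nh}{C\log n}$.*

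*Proof.* The function $e=z_h-y^0$ equals $z_h$ in $U$ and satisfies $a_{c_0}(e,v)=\mu(v)$ for $v\in V_h$. Therefore

$$m\|\nabla e\|_2^2\le\mu(e)\le4\beta\sum_{x\in S}|\mu_x|.$$

Let $\psi$ be the Newtonian potential of $\chi_U$. By (8), each dyadic shell of radius between $h$ and $2nh$ around a point of $U$ contributes at most $Ch^2$ to the value of $\psi$ at that point. The same is true of the ball of radius $h$. Thus $\psi\le Ch^2\log n$ in $U$, and

$$\beta^2|U|^2\le\Big(\int_Ue\,dx\Big)^2=\Big(\int_{\mathbb R^3}\nabla e\cdot\nabla\psi\,dx\Big)^2\le\|\nabla e\|_2^2\int_U\psi\,dx\le C\|\nabla e\|_2^2\,|U|\,h^2\log n.$$

Since $|U|\ge nh^3/C$, the lemma follows. □

Next we choose the profile that the potential will impose on the chain. For $j\ge2$, the element $T_j$ has a vertex in $T_{j-1}$ and a vertex that belongs to no earlier element. Hence we can choose signs $s_x=\pm1$, $x\in S$, inductively, so that both signs occur in every $T_j$. Put

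$$\omega_j=\max\{1,2^{1-j}\sqrt n\},\qquad\text{so that}\qquad\sum_j\omega_j^2\le Cn.$$

Let $\omega_x=\omega_j$, where $T_j$ is the first element containing $x$. Define $w\in V_h$ by $w(x)=s_x\omega_x\tau_x$ for $x\in S$ and $w=0$ at the other nodes. The numbers $\tau_x\in\{1,2\}$ are chosen so that

$$|\mu(w)|\ge\frac12\sum_{x\in S}\omega_x|\mu_x|.\tag{11}$$

To see that this is possible, take $\tau_x=2$ exactly when $s_x\mu_x>0$, and then make the opposite choice. The two values of $\mu(w)$ differ by $\sum\omega_x|\mu_x|$, so one of them satisfies (11).

At the vertices of $T_j$, the function $w$ takes both signs and $\omega_j\le|w|\le4\omega_j$. Let $\xi_j\in T_j$ have barycentric coordinates proportional to $1/(k_x|w(x)|)$, where $k_x$ is the number of vertices of $T_j$ with the same sign as $x$. Then $w(\xi_j)=0$, and these coordinates are at least $1/48$. Hence $B(\xi_j,2\sigma_1h)\subset T_j$ for some $\sigma_1>0$ depending only on $\sigma$.

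In $T_j$ we use orthonormal coordinates $(x',x_3)$ centered at $\xi_j$, in which $w$ is a multiple of $x_3$. Let $\varepsilon=\varepsilon_0/n$, with $0<\varepsilon_0\le1/4$, and $\varrho=\varepsilon\sigma_1h$. We consider two choices of a set $P_j\subset T_j$.

- **Type I.** The cylinder $\{|x'|\le\sigma_1h,\ |x_3|\le\varrho\}$.
- **Type II.** The union of three balls of radius $\varrho$, with centers equally spaced on the circle $\{|x'|=\sigma_1h,\ x_3=0\}$.

Type I will give the sharp growth. Type II will give regular exact solutions in §2.4. In both cases we set

$$c=\sum_{j=1}^n\frac h{\varepsilon^2|P_j|}\chi_{P_j}.$$

For $v$ affine in $T_j$, the symmetry of $P_j$ gives

$$\int_{T_j}cv^2dx\asymp\frac h{\varepsilon^2}\Big(v(\xi_j)^2+h^2|\nabla'v|^2\Big)+h^3|\partial_3v|^2,\tag{12}$$

with constants independent of $\varepsilon$.

**Lemma 4.** *Assume (9). There is $\varepsilon_0$, depending only on $\mathcal A$ and $\sigma$, such that for both types $y_h=y_h(c_0+c,1)$ satisfies*

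$$\max y_h\ge\frac{\beta\sqrt n}{C\log n},\qquad\min y_h\le-\frac{\beta\sqrt n}{C\log n}.$$

*Moreover $\|c\|_1\le Cn^3h$. For every $1\le r\le\infty$, the quantity $h^{2-3/r}\|c\|_r$ is at most $Cn^3$ for type I and at most $Cn^5$ for type II.*

*Proof.* Until $\varepsilon_0$ is fixed, the constants will not depend on it. Write $b=a_{c_0+c}$. From (12) and $c_0\le h^{-2}$ we get

$$b(w,w)\le Ch\sum_j\omega_j^2\le Cnh.$$

Since $y^0=0$ in $U$, equation (10) shows that $e=y_h-y^0$ satisfies $b(e,v)=\mu(v)$ for all $v\in V_h$. Put

$$\mathcal E=b(e,e),\qquad t(x)=\frac{e(x)}{w(x)}\quad(x\in S),\qquad t^*=\max_S|t|.$$

By (11) and the continuity of $b$,

$$\mathcal E=\mu(e)\le4t^*|\mu(w)|,\qquad|\mu(w)|=|b(e,w)|\le C(\mathcal Enh)^{1/2}.$$

Combining these inequalities, we obtain

$$\mathcal E^{1/2}\le Ct^*(nh)^{1/2},\qquad|\mu(w)|\le Ct^*nh.\tag{13}$$

The second inequality in (13), together with (11) and Lemma 3, gives $t^*\ge\beta/(C\log n)$.

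We now show that $t$ is nearly constant. In $T_j$, let $t_j=\partial_3e/\partial_3w$. Then $e-t_jw=e(\xi_j)+\nabla'e\cdot x'$. Since $|w|\ge1$ on $S$, (12) implies that every vertex $x$ of $T_j$ satisfies

$$|t(x)-t_j|\le C\varepsilon\Big(\frac1h\int_{T_j}ce^2dx\Big)^{1/2}.$$

Consecutive elements share a vertex. Summing along the chain, and using the Cauchy–Schwarz inequality and (13), we find

$$\operatorname{osc}_St\le C\varepsilon(n\mathcal E/h)^{1/2}\le C\varepsilon_0t^*.$$

Fix $\varepsilon_0$ so that the right hand side is at most $t^*/2$. Then $t$ has constant sign and $|t|\ge t^*/2$ on $S$. At the vertices of $T_1$ we have $y_h=tw$, where $|w|\ge\sqrt n$ and $w$ takes both signs. This proves the first assertion.

Finally, $\|c\|_1=nh\varepsilon^{-2}$, and the support of $c$ has volume at most $Ch^3$. Also $c\le Cn^3h^{-2}$ for type I and $c\le Cn^5h^{-2}$ for type II. The remaining bounds follow. □

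**Theorem 2.** *Let $N=3$. There are $C,h_0>0$ with the following property. For every $h\le h_0$ and $2\le\kappa\le h^{-3}$, there is a bounded potential $c$ such that $h^{2-3/r}\|c\|_r\le\kappa$ for all $1\le r\le\infty$ and*

$$\|y_h(c,1)\|_\infty\ge\frac{\kappa^{1/6}}{C\log\kappa}.$$

*Proof.* The function $y(0,1)$ is continuous and positive in $\Omega$. Choose $\beta>0$ and a closed ball in $\Omega$, of small radius $2\ell$, on which $2\beta\le y(0,1)\le3\beta$. By (3), there is $h_0<\ell$ such that $\beta\le y_h(0,1)\le4\beta$ on this ball for $h\le h_0$.

Let $n=\lfloor\ell\kappa^{1/3}\rfloor$, so that $nh\le\ell$. If $n<2$, then $\kappa$ is bounded and $c=0$ works. Otherwise, take a chain of length $n$ starting at the center of the ball, and apply Lemma 4 with $c_0=0$ and type I. The bound $Cn^3\le\kappa$ holds if $\ell$ was chosen small enough. □

**Remark 2.** For $1\le r<3/2$ and small $h$, the supremum of $\|y_h(c,1)\|_\infty$ over the potentials with $\|c\|_r\le1$ is $h^{\frac13-\frac1{2r}}$, up to a factor $C|\log h|$. The supremum over all bounded potentials is $h^{-1/2}$, up to the same factor. In all these cases $0\le y(c,1)\le y(0,1)$.

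### 2.3. The plane case

In dimension two the energy controls the oscillation on each element, and this rules out the previous construction. The proof combines Stampacchia's iteration with the hole filling technique of K.-O. Widman [17].

**Theorem 3.** *Let $N=2$ and $p>2$. Then $\|y_h(c,f_0)\|_\infty\le C\|f_0\|_{W^{-1,p}(\Omega)}$, with $C$ independent of $h$ and of the potential $c$.*

*Proof.* Assume $\|f_0\|_{W^{-1,p}}=1$, and put $y=y_h(c,f_0)$ and $s=1-2/p$. For $k\ge0$ let

$$E(k)=\int_{\{y>k\}}|\nabla y|^2dx,\qquad V(k)=|\{y>k\}|.$$

If $\max_Ty>k$, then

$$\max_Ty-\max\{k,\min_Ty\}\le C_0E(k)^{1/2}.$$

To see this, integrate $|\nabla y|^2$ over the copy of $T$ obtained by contracting it toward a maximum vertex until $y\ge k$ on the copy.

Let $\omega>0$ satisfy $\omega\ge C_0E(k)^{1/2}$. On each element with $\max_Ty>k+\omega$ we then have $y>k$ and $\operatorname{osc}_Ty\le\omega$. Therefore $v=\Pi_h(y-k-\omega)^+$ satisfies $cyv\ge0$. On an element where $v\not\equiv0$, either $\nabla v=\nabla y$, or $k<y<k+2\omega$ and $|\nabla v|\le C|\nabla y|$. Testing (1) with $v$ gives

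$$mE(k+2\omega)\le C\big(E(k)-E(k+2\omega)\big)+CV(k)^{s/2}E(k)^{1/2}.$$

Hence $E(k+2\omega)\le\vartheta E(k)+C_1V(k)^s$ for some fixed $\vartheta\in[1/2,1)$. By Sobolev's inequality we also have

$$4\omega^2V(k+2\omega)\le\|(y-k)^+\|_2^2\le CV(k)E(k).$$

Put $\Phi=E+4C_1V^s$. While $\Phi(k)>0$, take $\omega=C_2\Phi(k)^{1/2}$, with $C_2\ge C_0$ so large that $V(k+2\omega)^s\le V(k)^s/4$. Then $\Phi(k+2\omega)\le\vartheta\Phi(k)$. Starting from $k=0$, where $\Phi\le C$, the steps $2\omega$ have a bounded sum. Thus $\Phi$ vanishes at a level $k\le C$. The same argument applies to $-y$. □

### 2.4. The critical exponent for semilinear equations

We return to $N=3$. Let $f:\Omega\times\mathbb R\to\mathbb R$ be a Carathéodory function, nonincreasing in the second variable, with $f(\cdot,0)\in L^s(\Omega)$ for some $s>3/2$. Assume that for every $M>0$ there is $\phi_M\in L^1(\Omega)$ such that

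$$|f(x,t_1)-f(x,t_2)|\le\phi_M(x)|t_1-t_2|\qquad\text{for a.e. }x\text{ and }|t_1|,|t_2|\le M.\tag{14}$$

By monotonicity, the Galerkin equation

$$a(y_h,v)=\int_\Omega f(x,y_h)v\,dx+\langle f_{0h},v\rangle\qquad\forall v\in V_h\tag{15}$$

has a unique solution $y_h\in V_h$.

**Theorem 4.** *Assume (14) with $\phi_M\in L^{3/2}(\Omega)$ for every $M$. Let $y\in W_0^{1,p}(\Omega)$, $p>3$, solve $Ay=f(\cdot,y)+f_0$, and let $f_{0h}\to f_0$ in $W^{-1,p}(\Omega)$. Then, for small $h$,*

$$\|y-y_h\|_\infty\le C\big(\|y-\Pi_hy\|_{W^{1,p}(\Omega)}+\|f_{0h}-f_0\|_{W^{-1,p}(\Omega)}\big),$$

*where $C$ also depends on $\|\phi_M\|_{3/2}$ with $M=\|y\|_\infty+1$. In particular, $y_h\to y$ uniformly.*

*Proof.* As in [2], first replace $f(x,t)$ by $f(x,\max\{-M,\min\{t,M\}\})$. Then $f(\cdot,y)-f(\cdot,y_h)=c_h(y_h-y)$ with $0\le c_h\le\phi_M$. The functions $\eta=y-\Pi_hy$ and $e=y_h-\Pi_hy$ satisfy

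$$a_{c_h}(e,v)=a(\eta,v)+\int_\Omega c_h\eta v\,dx+\langle f_{0h}-f_0,v\rangle\qquad\forall v\in V_h.$$

Since $\Pi_h\eta=0$, we have $\|\eta\|_\infty\le Ch^{1-3/p}\|\nabla\eta\|_p$. Let $1/q=2/3-1/p$. The inverse and Sobolev inequalities give

$$\|v\|_3\le Ch^{3/p-1}\|v\|_q\le Ch^{3/p-1}\|\nabla v\|_{p'}.$$

Hence

$$\Big|\int_\Omega c_h\eta v\,dx\Big|\le C\|\phi_M\|_{3/2}\|\nabla\eta\|_p\|\nabla v\|_{p'}.$$

By the Hahn–Banach theorem, the right hand side of the equation for $e$ extends to an element of $W^{-1,p}(\Omega)$ of norm at most $C(\|\nabla\eta\|_p+\|f_{0h}-f_0\|_{W^{-1,p}})$. Theorem 1 with $r=3/2$ now gives the estimate for the truncated equation.

Since $\Pi_hy\to y$ in $W^{1,p}(\Omega)$, we have $\|y_h\|_\infty\le M$ for small $h$. Then $y_h$ is the solution of (15). □

To show that $3/2$ cannot be lowered, we will add up potentials of type II. The next lemma controls their effect on the exact solution.

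**Lemma 5.** *Let $A=-\Delta$ and $p>3$. Let $c$ be of type II, and let $\tilde c\ge c$ be a locally bounded potential. If $y=y(\tilde c,1)$ satisfies $y\le d$ in $U$ for a number $d\ge h^2$, then*

$$\int_\Omega cy|v|\,dx\le C\Big(d\,n^{1/p}(n/h)^{1-3/p}+h^{3/p}\Big)\|\nabla v\|_{p'}\qquad\forall v\in C_0^\infty(\Omega).$$

*Proof.* Let $B=B(x_i,\varrho)$ be one of the $3n$ balls, let $q^2$ be the value of $c$ on $B$, and put $s=|x-x_i|$. Define

$$\Psi_i=\frac{\sinh qs}{qs\cosh q\varrho}\ \ (s\le\varrho),\qquad\Psi_i=1-\frac{\varrho'}s\ \ (s\ge\varrho),\qquad\varrho'=\varrho-\frac{\tanh q\varrho}q\in(0,\varrho).$$

This function is $C^1$ and solves $\Delta\Psi_i=q^2\chi_B\Psi_i$. It is increasing in $s$ and convex for $s\le\varrho$. Therefore

$$|\nabla\Psi_i|\le4\varrho^{-1}k_i^2,\qquad\text{where }k_i=(1+s/\varrho)^{-1}.$$

Let $\zeta=1-s^2/(8\varrho^2)$. Then

$$(-\Delta+q^2\chi_B)(\Psi_i\zeta)=\frac{4s\Psi_i'+6\Psi_i}{8\varrho^2}.$$

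This is nonnegative everywhere and at least $1/(2\varrho^2)$ outside $B$. Consequently, $\bar y=4d\,\Psi_i\zeta+q^{-2}$ satisfies $(-\Delta+q^2\chi_B)\bar y\ge1$. Also $\bar y\ge d$ for $s=2\varrho$.

Since $y\ge0$, we have $(-\Delta+q^2\chi_B)y\le1$. By comparison, $y\le\bar y$ in $B(x_i,2\varrho)\subset U$. Summing over the balls gives

$$cy\le4d\sum_i\Delta\Psi_i+\chi_{\{c>0\}}.\tag{16}$$

By (8) and $\varrho\le h$, we have $\sum_ik_i^{3/2}\le C$. Hölder's inequality then gives $(\sum_ik_i^2)^p\le C\sum_ik_i^{(3+p)/2}$. Since $p>3$, it follows that

$$\Big\|\sum_i|\nabla\Psi_i|\Big\|_p^p\le Cn\varrho^{3-p}.$$

Multiply (16) by $|v|$ and integrate by parts. The lemma follows from $\varrho\asymp h/n$ and $|\{c>0\}|\le Ch^3$. □

**Theorem 5.** *Let $N=3$, $A=-\Delta$ and $1\le r<3/2$. For every family $\{\mathcal T_h\}$ as above, there exist $p>3$, a potential $c\in L^r(\Omega)\cap L^\infty_{\rm loc}(\Omega)$ and a sequence of mesh sizes $h_k\to0$ with the following properties.*

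1. *$\|y(c,u)\|_{W^{1,p}(\Omega)}\le C\|u\|_\infty$ for every $u\in L^\infty(\Omega)$.*
2. *If $0\le u\le1$ and $\int_\Omega u\,dx\ge|\Omega|/k$, then $\max y_{h_k}(c,u)\ge k$ and $\min y_{h_k}(c,u)\le-k$.*

*In particular, the conclusion of Theorem 4 fails for $f(x,t)=-c(x)t$ and $f_{0h}=f_0=1$.*

*Proof.* By D. Jerison and C. Kenig [10, Theorem 0.5], $-\Delta:W_0^{1,p}(\Omega)\to W^{-1,p}(\Omega)$ is an isomorphism for $p>3$ close enough to $3$. Put $\alpha=(3/r-2)/6\in(0,1/6]$, and fix such a $p$ with

$$\alpha\Big(\frac25-\frac1p\Big)>(1+\alpha)\Big(1-\frac3p\Big).$$

For small $h$, set $n=\lfloor h^{-\alpha}\rfloor$ and $d=n^{-2/5}$. As $h\to0$,

$$n^5h^{3/r-2}\to0,\qquad d\,n^{1/p}(n/h)^{1-3/p}\to0,\qquad n^2h^{1/2}\to0,\qquad\frac{d\sqrt n}{\log n}\to\infty.\tag{17}$$

Let $x_*$ be an interior point of a face of $\Omega$, let $\nu$ be the inward normal there, and put $x_h=x_*+d\nu$. For small $h$, take a chain of length $n$ along this normal, starting at $x_h$. Comparison with a quadratic function of the distance to the face gives

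$$y(0,1)\le Cd\quad\text{in }U.\tag{18}$$

*Step 1: one term of the potential.* Suppose that bounded, compactly supported potentials $c_1,\dots,c_{k-1}$ have been chosen, and let $c_0$ be their sum. Constants $C_k$ may depend on $c_0$ and $k$, but not on $h$. Let $K_k$ be the set of functions $u$ in (2) of the statement. Write $z_u=y(c_0,u)$ and $z_{u,h}=y_h(c_0,u)$. By (3) and the embedding $H^2(\Omega)\subset C^{0,1/2}(\bar\Omega)$,

$$|z_{u,h}-z_u(x_h)|\le C_k(nh)^{1/2}\|u\|_\infty\quad\text{in }U.\tag{19}$$

Choose a ball in $\Omega$, tangent to $\Gamma$ at $x_*$, on which $c_0=0$. For $u\in K_k$, the function $z_u$ is superharmonic in this ball, and it is positive by the strong maximum principle. The set $\{z_u:u\in K_k\}$ is compact in $C(\bar\Omega)$. Hence $z_u\ge1/C_k$ on the concentric ball of half the radius. Comparison with a radial harmonic function in the annulus gives, for small $h$,

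$$z_u(x_h)\ge d/C_k\qquad\forall u\in K_k.\tag{20}$$

Since $(nh)^{1/2}/d\to0$, (19) and (20) imply (9) with $\beta=z_1(x_h)/2$ for small $h$. Also $c_0\le h^{-2}$ for small $h$. Let $c_k$ be the type II potential of Lemma 4, and put $Y_u=y_h(c_0+c_k,u)$. By that lemma and (17),

$$\max Y_1\to+\infty,\qquad\min Y_1\to-\infty\qquad\text{as }h\to0.\tag{21}$$

For $u\in K_k$, let $\lambda=z_u(x_h)/z_1(x_h)$. By comparison, (18) and (20), we have $1/C_k\le\lambda\le1$. The function $u'=u-\lambda$ satisfies $|u'|\le1$ and $z_{u'}(x_h)=0$. Put $e=Y_{u'}-z_{u',h}$. Then

$$a_{c_0+c_k}(e,v)=-\int_\Omega c_kz_{u',h}v\,dx\qquad\forall v\in V_h.$$

Taking $v=e$, and using (2), (19) and $\|c_k\|_1\le Cn^3h$, we obtain

$$\|e\|_\infty\le Ch^{-1/2}\Big(\int_\Omega c_kz_{u',h}^2dx\Big)^{1/2}\le C_kn^2h^{1/2}.$$

Thus $\|Y_u-\lambda Y_1\|_\infty=\|Y_{u'}\|_\infty\le C_k$. By (21), for all sufficiently small $h$,

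$$\max Y_u\ge k+1,\qquad\min Y_u\le-k-1\qquad\forall u\in K_k.\tag{22}$$

*Step 2: the sum.* On a fixed mesh, the matrix of (1) depends continuously on the potential in $L^1(\Omega)$. So, once $h_j$ and $c_j$ are fixed, there is $\eta_j>0$ with the following property. Adding to $c_1+\dots+c_j$ a potential of $L^r$ norm at most $\eta_j$ changes the discrete solutions on $\mathcal T_{h_j}$ by at most $1$ in the maximum norm, for all $|u|\le1$.

By (17) and Lemma 4, we can choose $h=h_k$ so small that (22) holds and

$$\|c_k\|_r\le2^{-k}\min\{1,\eta_1,\dots,\eta_{k-1}\},\qquad d+d\,n^{1/p}(n/h)^{1-3/p}+h^{3/p}\le2^{-k}.$$

Let $c=\sum_kc_k\in L^r(\Omega)$. The supports accumulate only at $x_*$, so $c$ is locally bounded. The second assertion of the theorem follows from (22) and the choice of $\eta_k$.

Finally, $|y(c,u)|\le\|u\|_\infty\,y(c,1)$ and $y(c,1)\le y(0,1)$. By (18), Lemma 5 applies to each $c_k$, with $\tilde c=c$ and with $Cd$ in place of $d$. Summing over $k$ gives

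$$\|c\,y(c,u)\|_{W^{-1,p}(\Omega)}\le C\|u\|_\infty.$$

Since $-\Delta y(c,u)=u-c\,y(c,u)$, the first assertion follows. □

## 3. Discretization of state constrained control problems

Let $N=3$ and let $f$ be as in §2.4. Denote by $y_u\in H_0^1(\Omega)\cap L^\infty(\Omega)$ the solution of $Ay=f(\cdot,y)+u$. We consider the following problem from the class studied in [2]:

$$(\mathrm P_\delta)\qquad\min J(u)=\int_\Omega L(x,y_u,u)\,dx,\qquad u\in K,\quad y_u\le\delta\ \text{ in }\Omega.$$

Here $K=\{u\in L^\infty(\Omega):0\le u\le1\}$. The function $L$ is Carathéodory and convex in $u$. On bounded sets of $(y,u)$, $|L|$ is bounded by an integrable function of $x$.

Let $K_h$ consist of the elements of $K$ that are constant on each $T\in\mathcal T_h$. Let $y_h(u_h)$ solve (15) with $f_{0h}=u_h$. The discrete problem is

$$(\mathrm P_{\delta h})\qquad\min J_h(u_h)=\int_\Omega L(x,y_h(u_h),u_h)\,dx,\qquad u_h\in K_h,\quad y_h(u_h)\le\delta\ \text{ at all nodes}.$$

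By compactness, it has a solution whenever it has an admissible control. Following [2], we call $(\mathrm P_\delta)$ *weakly stable on the left* if $\inf(\mathrm P_{\delta'})\to\inf(\mathrm P_\delta)<\infty$ as $\delta'\nearrow\delta$. With Theorem 4 available, the argument of [2, Theorem 11] applies without (H1) and (H2).

**Theorem 6.** *Assume that $\phi_M\in L^{3/2}(\Omega)$ for every $M$, that $y_u\in W^{1,p}(\Omega)$ for some $p>3$ and all $u\in K$, and that $(\mathrm P_\delta)$ is weakly stable on the left. Then $(\mathrm P_{\delta h})$ has a solution $\bar u_h$ for small $h$. Every weak\* accumulation point of $\{\bar u_h\}$ as $h\to0$ solves $(\mathrm P_\delta)$, and $J_h(\bar u_h)\to\inf(\mathrm P_\delta)$.*

*Proof.* Weak\* convergence $u_h\to u$ in $K$ implies strong convergence in $W^{-1,p}(\Omega)$. Hence $y_h(u_h)\to y_u$ uniformly, by Theorem 4.

Let $u$ be admissible for some $\delta'<\delta$. Its elementwise means $u_h$ converge to $u$ in $L^1(\Omega)$. They are admissible for $(\mathrm P_{\delta h})$ when $h$ is small, and $J_h(u_h)\to J(u)$. By weak stability,

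$$\limsup_{h\to0}J_h(\bar u_h)\le\inf(\mathrm P_\delta).$$

If a subsequence of $\{\bar u_h\}$ converges weakly\* to $\bar u$, then $\bar u$ is admissible, by the uniform convergence of the states. This convergence and the convexity of $L$ also give $J(\bar u)\le\liminf J_h(\bar u_h)$ along the subsequence; see [2, Lemma 11]. The conclusions follow. □

Below the exponent $3/2$, the conclusion can fail although all the other assumptions hold.

**Theorem 7.** *Let $A=-\Delta$ and $1\le r<3/2$. Take $p$, $c$ and $\{h_k\}$ from Theorem 5, and let $f(x,t)=-c(x)t$. Then (14) holds with $\phi_M=c\in L^r(\Omega)$, and the states $y_u$, $u\in K$, are bounded in $W^{1,p}(\Omega)$. For every $\delta>0$ and every $L$ as above:*

1. *$(\mathrm P_\delta)$ has a strictly admissible control and is weakly stable on the left.*
2. *Every problem $(\mathrm P_{\delta h})$ has a solution.*
3. *Every sequence of controls $u_k$ admissible for $(\mathrm P_{\delta h_k})$ converges to zero in $L^q(\Omega)$ for all $q<\infty$.*

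*Proof.* The control $u=0$ is strictly admissible for both problems. If $u$ is admissible for $(\mathrm P_\delta)$ and $0<\delta'<\delta$, then $(\delta'/\delta)u$ is admissible for $(\mathrm P_{\delta'})$, by linearity. Its cost tends to $J(u)$ as $\delta'\nearrow\delta$. This proves the first two assertions.

If $k>\delta$, Theorem 5 shows that an admissible $u_k$ satisfies $\int_\Omega u_k\,dx<|\Omega|/k$. Since $0\le u_k\le1$, the third assertion follows. □

**Example 1.** Let $\Omega=(0,1)^3$. Divide it into equal cubes, and divide each cube into the six tetrahedra around a main diagonal, with the same diagonal direction in all cubes. These uniform triangulations are of nonnegative type for the Laplacian. Take $f$ from Theorem 7 and consider

$$\min\ \frac12\int_\Omega(u-1)^2dx,\qquad0\le u\le1,\quad y_u\le1.$$

By comparison with $x_1(1-x_1)/2$, every $u\in K$ satisfies $0\le y_u\le1/8$. Thus the state constraint is inactive for every control, the unique solution is $\bar u=1$, and the optimal value is $0$. The discrete problems are strictly convex and have unique solutions. Nevertheless,

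$$\bar u_{h_k}\to0\ \text{ in }L^2(\Omega),\qquad J_{h_k}(\bar u_{h_k})\to\frac12.$$

## References

[1] G.R. Barrenechea, V. John, and P. Knobloch, *Finite element methods respecting the discrete maximum principle for convection-diffusion equations*, SIAM Rev. **66** (2024), 3–88.

[2] E. Casas and M. Mateos, *Uniform convergence of the FEM. Applications to state constrained control problems*, Comput. Appl. Math. **21** (2002), 67–100.

[3] P.G. Ciarlet, *The finite element method for elliptic problems*, North-Holland, Amsterdam, 1978.

[4] P.G. Ciarlet and P.A. Raviart, *Maximum principle and uniform convergence for the finite element method*, Comput. Methods Appl. Mech. Engrg. **2** (1973), 17–31.

[5] L. Diening, T. Scharle, and E. Süli, *Uniform Hölder-norm bounds for finite element approximations of second-order elliptic equations*, IMA J. Numer. Anal. **41** (2021), 1846–1898.

[6] A. Drăgănescu and L.R. Scott, *Sufficient conditions for strong discrete maximum principles in finite element solutions of linear and semilinear elliptic equations*, arXiv:2509.00932.

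[7] P. Grisvard, *Elliptic problems in nonsmooth domains*, Pitman, Boston, 1985.

[8] J. Guzmán, D. Leykekhman, J. Rossmann, and A.H. Schatz, *Hölder estimates for Green's functions on convex polyhedral domains and their applications to finite element methods*, Numer. Math. **112** (2009), 221–243.

[9] S. Hildebrandt and K.-O. Widman, *Some regularity results for quasilinear elliptic systems of second order*, Math. Z. **142** (1975), 67–86.

[10] D. Jerison and C. Kenig, *The inhomogeneous Dirichlet problem in Lipschitz domains*, J. Funct. Anal. **130** (1995), 161–219.

[11] D. Leykekhman and B. Vexler, *Finite element pointwise results on convex polyhedral domains*, SIAM J. Numer. Anal. **54** (2016), 561–587.

[12] F. Natterer, *Über die punktweise Konvergenz finiter Elemente*, Numer. Math. **25** (1975), 67–77.

[13] P. Oswald, *A counterexample concerning the $L_2$-projector onto linear spline spaces*, Math. Comp. **77** (2008), 221–226.

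[14] A.H. Schatz and L.B. Wahlbin, *On the finite element method for singularly perturbed reaction-diffusion problems in two and one dimensions*, Math. Comp. **40** (1983), 47–89.

[15] G. Stampacchia, *Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus*, Ann. Inst. Fourier (Grenoble) **15** (1965), 189–258.

[16] B. Vexler, *A priori error estimates for finite element discretization of semilinear elliptic equations with non-Lipschitz nonlinearities*, ESAIM Math. Model. Numer. Anal. **59** (2025), 1095–1112.

[17] K.-O. Widman, *Hölder continuity of solutions of elliptic systems*, Manuscripta Math. **5** (1971), 299–308.
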